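# QUANTIFIER ELIMINATION FOR INTERVAL-QUANTIFIER LINEAR EQUATIONS: A DICHOTOMY FOR DEPENDENCE PATTERNS AND FINITE-DIMENSIONAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval linear equations with independent coefficients have a short quantifier-free description for any order of the quantifiers. We determine how far this extends. Let each interval parameter act on the equations along a vector from a fixed finite set. If the set is a direct sum of circuits and sets of rank at most two, we give an explicit recursive description. For every other rational set, testing a solution is PSPACE-hard, with data written in binary. In a space ordered by a proper rational polyhedral cone, testing is polynomial for lattice cones and PSPACE-hard for all others. For three equations the hard cases are PSPACE-complete. Without any rationality assumption, the remaining sets of vectors and all proper non-lattice cones in finite dimension produce solution sets with exponentially many facets.

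## Introduction

A multi-step decision process under interval uncertainty leads to linear equations whose coefficients are bound by alternating quantifiers:
$$
(Q_NA_N\in\mathbf A_N)(Q_Nb_N\in\mathbf b_N)\ldots(Q_1A_1\in\mathbf A_1)(Q_1b_1\in\mathbf b_1)\quad \sum_{k=1}^NA_kx=\sum_{k=1}^Nb_k. \tag{1}
$$
Here $Q_k\in\{\forall,\exists\}$, the $\mathbf A_k$ are interval $m\times n$ matrices, and the $\mathbf b_k$ are interval vectors. We call $N$ the *length* of the system. A vector $x\in\mathbb R^n$ is a *solution* if the formula is true.

The purely existential case was described by W. Oettli and W. Prager (1964) [1]. The AE case, where all universal quantifiers come first, was described by S. P. Shary and by J. Rohn (see [2]). I. A. Sharaya (2014) [3] treated inequalities with an arbitrary prefix. V. Kreinovich (2014) [4] gave a fast solution test for equations. A. V. Lakeyev and I. A. Sharaya (2018) obtained the following description.

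**Theorem 1** [5, Theorem 7, Proposition 2]. *Put $w_l=\sum_{k\le l}\pm(\operatorname{rad}\mathbf A_k\,|x|+\operatorname{rad}\mathbf b_k)$, with plus for $Q_k=\exists$ and minus for $Q_k=\forall$. Then $x$ solves (1) if and only if*
$$
w_1,\ldots,w_{N-1}\ge0,\qquad \Big|\sum_k(\operatorname{mid}\mathbf A_k\,x-\operatorname{mid}\mathbf b_k)\Big|\le w_N.
$$
*Thus the solution set is given by a system*
$$
|Cx-c|\le D|x|+d \tag{2}
$$
*with $Nm$ rows.*

In [5], equation (1) is also posed in ordered vector spaces. The quantifiers are eliminated there under hypotheses which include the requirement that a sum of two order intervals be an order interval.

We consider $\mathbb R^m$ ordered by a *proper* cone $K$, that is, a closed, convex, pointed and generating cone. The vectors $b_k$ and the columns of $A_k$ then range over order intervals $(\underline b+K)\cap(\overline b-K)$. For such cones it is classical that the requirement on sums holds exactly when $K$ is a *lattice cone*, meaning that it is generated by a basis [6].

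Two questions arise. Can the quantifiers be eliminated efficiently, perhaps by a different formula, for other cones? Can this be done when one parameter enters several equations?

For dependent parameters, E. D. Popova (2012) [7] described AE-solution sets. For arbitrary prefixes, E. Goubault and S. Putot (2023) [8] obtained an exact formula for one affine equation, and inner and outer estimates for several. M. Althoff (2015) [9] noted that zonotopes are closed under Minkowski difference in the plane, but not in dimension three. The hardness results for quantified linear programs and multi-stage robust problems in K. Subramani (2007) [10] and M. Goerigk, S. Lendl, L. Wulf (2022) [11] let the number of constraints grow. They do not decide the question for a fixed space or a fixed form of dependence.

The aim of this paper is to answer both questions, for proper cones in finite dimension and for parameters acting along a fixed finite set of vectors. Theorem 2 gives a quantifier-free description for the sets that we call tame. Theorems 3 and 4 treat all other sets and all non-lattice cones. For these, descriptions (2) may need exponentially many rows. If the set is rational, or the cone is rational polyhedral, testing a solution is PSPACE-hard. Both lower bounds hold with three unknowns and with uncertainty only in the right-hand side.

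## 1. Interval-quantifier systems with a dependence pattern and alternating sums of sets

**Definition 1.** A *pattern* is a finite set $\mathcal G\subset\mathbb R^m$ of nonzero, pairwise non-parallel vectors. A *system of length $N$ with pattern $\mathcal G$* is a formula
$$
(Q_Nu_N\in\mathbf u_N)\ldots(Q_1u_1\in\mathbf u_1)\quad
\Big(A+\sum_k u_kg_ka_k^{\top}\Big)x=b+\sum_k u_kg_kb_k, \tag{3}
$$
where $g_k\in\mathcal G$, $a_k\in\mathbb R^n$, $b_k\in\mathbb R$, and the $\mathbf u_k$ are compact real intervals. A vector of $\mathcal G$ may be used any number of times.

System (1) with the coordinatewise order has this form, with $\mathcal G$ the standard basis.

Recall that a *circuit* is a minimal linearly dependent set.

**Definition 2.** A set of nonzero, pairwise non-parallel vectors is *tame* if it can be partitioned so that the spans of the parts form a direct sum and each part is a circuit or has rank at most two. Otherwise it is *wild*.

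For a fixed pattern or cone, the *membership problem* asks whether a given rational $x$ solves a given rational system. Numbers are written in binary.

For sets $W,S$, put $W\ominus S=\{w: w+S\subseteq W\}$. By induction on $N$, the formula $(Q_Ns_N\in S_N)\ldots(Q_1s_1\in S_1)\ w=\sum s_k$ holds exactly when $w\in W_N$, where
$$
W_0=\{0\},\qquad
W_k=\begin{cases}W_{k-1}+S_k,&Q_k=\exists,\\ W_{k-1}\ominus(-S_k),&Q_k=\forall.\end{cases} \tag{4}
$$
These are the alternating sums of L. S. Pontryagin (1967) [12].

Let $\check A,\check b$ be the matrix and right-hand side of (3) at the midpoints of the intervals. Then $x$ solves (3) if and only if $\check Ax-\check b\in W_N$ for
$$
S_k=[-\rho_k,\rho_k]\,g_k,\qquad \rho_k=\operatorname{rad}\mathbf u_k\,|a_k^{\top}x-b_k|.
$$

## 2. Quantifier-free description of the solution set for tame patterns

Let $\mathcal G$ be a tame pattern. By adding one-element parts we may assume that it spans $\mathbb R^m$. For each part we choose linear functionals that vanish on all other parts.

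- For a part of rank one, take one nonzero functional.
- For a part of rank two, take for each of its vectors a nonzero functional vanishing on that vector.
- For any other part, rescale its vectors so that $h_0+\dots+h_r=0$, and take $\nu_{ij}(\sum z_lh_l)=z_i-z_j$ for $i\ne j$.

The set $\mathcal N$ of these functionals separates points. It also has the following property.

$(*)$ If $g\in\mathcal G$ and $\nu',\nu''\in\mathcal N$ do not vanish at $g$, then $\nu'/\nu'(g)-\nu''/\nu''(g)$ is a multiple of a member of $\mathcal N$.

Indeed, both functionals belong to the part containing $g$. In rank at most two it suffices that the difference vanishes at $g$. For a circuit we use $\nu_{li}-\nu_{lj}=\nu_{ji}$.

For $\nu\in\mathcal N$ define functions of $x$ by $w_0(\nu)=0$ and
$$
w_k(\nu)=\begin{cases}
w_{k-1}(\nu)-\rho_k|\nu(g_k)|,&Q_k=\forall,\\
\widetilde w_{k-1}(\nu)+\rho_k|\nu(g_k)|,&Q_k=\exists.
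\end{cases}
$$
Here $\widetilde w(\nu)$ is the minimum of $w(\nu)$ and of all numbers $|\lambda'|w(\nu')+|\lambda''|w(\nu'')$ for which $\nu=\lambda'\nu'+\lambda''\nu''$ with linearly independent $\nu',\nu''\in\mathcal N$.

**Theorem 2.** *For a tame pattern, $x$ solves (3) if and only if, for all $\nu\in\mathcal N$,*
$$
w_1(\nu),\ldots,w_{N-1}(\nu)\ge0,\qquad |\nu(\check Ax-\check b)|\le w_N(\nu).
$$
*If the pattern is rational, membership is decidable in polynomial time. If all $a_k=0$, the solution set has a description (2) with at most $|\mathcal N|$ rows, whatever the length.*

**Proof.** We show by induction that, as long as all earlier values $w_l(\nu)$ are nonnegative,
$$
W_k=\{z:\ |\nu(z)|\le w_k(\nu)\text{ for all }\nu\in\mathcal N\}.
$$
The first negative value then makes $W_k$ and all later sets empty.

The universal step is immediate. In the existential step, the inclusion $\subseteq$ follows from the triangle inequality.

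For the converse we need a number $\theta$ such that
$$
|\theta|\le\rho_k,\qquad |\nu(z)-\theta\nu(g_k)|\le w_{k-1}(\nu)\quad(\nu\in\mathcal N).
$$
The conditions with $\nu(g_k)=0$ already hold. Each other condition defines a nonempty interval of values of $\theta$, so it suffices to check that these intervals meet pairwise. The interval of $\nu$ meets $[-\rho_k,\rho_k]$ because $|\nu(z)|\le w_{k-1}(\nu)+\rho_k|\nu(g_k)|$. The intervals of $\nu'$ and $\nu''$ meet when
$$
\left|\frac{\nu'(z)}{\nu'(g_k)}-\frac{\nu''(z)}{\nu''(g_k)}\right|
\le\frac{w_{k-1}(\nu')}{|\nu'(g_k)|}+\frac{w_{k-1}(\nu'')}{|\nu''(g_k)|}.
$$
The functional on the left vanishes at $g_k$, so this follows from $(*)$ and the definition of $\widetilde w$.

The recursion uses only minima and linear combinations with fixed coefficients, so its values have polynomial bit length. If all $a_k=0$, these values do not depend on $x$. The theorem is proved.

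For the standard basis we have $\widetilde w=w$, and we recover the description of Theorem 1.

## 3. Reduction of wild patterns and non-lattice cones to a three-dimensional core

Write points of $\mathbb R^3$ as $(t,y,z)$. Let $e_1,e_2,e_3$ be the standard basis, $e_0=(1,1,1)$, and $\langle v\rangle=\{\theta v:0\le\theta\le1\}$. We use the cones
$$
O=\mathbb R^3_+,\qquad O'=\operatorname{cone}(e_1,e_0,e_3)=\{0\le y\le\min(t,z)\}\subset O.
$$

**Definition 3.** A *core* consists of the segments $\langle e_0\rangle,\ldots,\langle e_3\rangle$ and a centrally symmetric polytope $P$ such that
$$
P+O'=\langle p\rangle+O',\qquad p=(\alpha,1,\beta),\quad 0\le\beta<\alpha\le1. \tag{5}
$$
A *move* is an operation $W\mapsto W+(\lambda S+v)$ or $W\mapsto W\ominus(\lambda S+v)$, where $S$ belongs to the core, $\lambda\ge0$ and $v\in\mathbb R^3$. A *word* is a finite sequence of moves. Its *value* is the result of applying it to $\{0\}$.

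A nonempty value is a centrally symmetric polytope. Its centre is the signed sum of the centres of the sets used.

In the rest of this section, $\mathcal S$ is either the family of all segments, possibly degenerate, parallel to the vectors of a wild pattern, or the family of order intervals of a proper non-lattice cone. Both families are closed under translation and multiplication by real numbers.

**Lemma 1.** *There are a subspace $U\subseteq\mathbb R^m$ and a linear surjection $\pi:U\to\mathbb R^3$ with two properties: $\ker\pi$ is spanned by directions of segments in $\mathcal S$, and $\pi$ maps five members of $\mathcal S$ contained in $U$ onto a core. For a rational pattern or a rational polyhedral cone, these objects are rational.*

**Proof.** *Wild sets.* We use the standard devices of an ear and a Gale diagram. The argument also applies to infinite wild sets.

Partition the set into as many parts as possible with spans forming a direct sum. Some part $\mathcal G'$ is indecomposable, has rank at least three, and is not a circuit. It contains a circuit $\Gamma$, and $|\Gamma|\ge3$. Put $\mathcal G''=\mathcal G'\setminus\Gamma$ if $|\Gamma|\ge4$, and $\mathcal G''=\mathcal G'\setminus\operatorname{span}\Gamma$ if $|\Gamma|=3$.

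The set $\mathcal G''$ is nonempty. By indecomposability, its span meets $\operatorname{span}\Gamma$ nontrivially. Let $\Pi\subseteq\mathcal G''$ be minimal with this property. Then $\Pi$ is independent, the two spans meet in a line, and $|\Gamma\cup\Pi|\ge5$. After rescaling the vectors, the linear dependences of $\Gamma\cup\Pi$ form a plane spanned by the relations
$$
\sum_{g\in\Gamma}g=0,\qquad \sum_{g\in\Pi}g=\sum_{g\in\Gamma}c_gg,
$$
where the $c_g$ are not all equal.

The coefficient of a given vector is a nonzero linear functional on this plane. It therefore attaches the vector to a point of a real projective line. At least three distinct points occur. For each point, some dependence omits exactly the vectors attached to it. Since no two vectors are parallel, at least three vectors are attached to the other points.

We claim that there are five vectors $h,h_0,h_1,h_2,h_3$ such that, in an affine coordinate sending the point of $h$ to infinity, the points of the $h_i$ have finite coordinates
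$$
\tau_0\le\tau_3<\tau_1\le\tau_2.
$$

- If two points each carry several vectors, take two vectors from each, and take $h$ from a third point.
- If exactly one point does, there are at least three other points. Take two of its vectors and the vectors at the next two points in cyclic order. Take $h$ from the following point.
- If no point does, any five vectors serve.

Let $U=\operatorname{span}(\Gamma\cup\Pi)$, and let $\pi$ be the quotient map by the span of the unselected vectors. These vectors are independent, since a dependence that omits vectors at two distinct points is zero. Hence the quotient has dimension three.

The dependence omitting $h$ gives, after rescaling, $\sum\pi h_i=0$. A second dependence shows that $\pi h$ is a nonzero multiple of $\sum\tau_i\pi h_i$. Normalize the coordinate so that $\tau_0=0$ and $\tau_2=1$, and take $\pi h_1,\pi h_2,\pi h_3$ as the basis $e_1,e_2,e_3$. Then $\pi h_0=-e_0$, and $\pi h$ is parallel to $p=(\tau_1,1,\tau_3)$. We obtain a core with $P=\langle p\rangle$.

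*Cones.* Choose one vector on each extreme ray of $K$. These vectors generate $K$, and for each such $g$ the order interval $[0,g]$ is the segment $\langle g\rangle$. If they form a wild set, the first part applies.

Suppose that they form a tame set. Write any dependence among them as an equality of two positive combinations. By pointedness and extremality, each side has at least two terms. So parts of rank at most two are independent. Since $K$ is not a lattice cone, some part is a circuit. After positive rescaling it reads
$$
\sum_{i\in I}g_i=\sum_{j\in J}g_j,\qquad |I|,|J|\ge2.
$$

Let $U$ be its span. Write elements of $U$ as $\sum_Is_ig_i-\sum_Js_jg_j$, where $s$ is determined up to a common additive constant. The cone $K$ is the direct sum of the cones of the parts. Hence such an element lies in $K$ exactly when $s_i\ge s_j$ for all $i\in I$, $j\in J$. The order interval $[0,\sum_Ig_i]$ lies in $U$ and is given by $0\le s_i-s_j\le1$.

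Fix distinct $i,i'\in I$ and distinct $j,j'\in J$, and put $\pi=(s_{j'}-s_j,\ s_i-s_j,\ s_{i'}-s_j)$. This map sends $g_j,g_{j'},g_i,g_{i'}$ to $e_0,-e_1,e_2,e_3$. The other vectors of the circuit span its kernel. The image of the order interval is
$$
P_0=\{(t,y,z):\ y,\ z,\ y-t,\ z-t\in[0,1]\},
$$
because the remaining coordinates can be set equal to $s_i$ on $I$ and to $s_j$ on $J$.

The polytope $P_0$ is centrally symmetric and contains $(-1,0,0)$ and $(0,1,0)$. Each of its points has the form $(y-1,y,0)+(t-y+1,0,z)$, with the second term in $O'$. Thus $P=P_0+e_1$ satisfies (5) with $p=(1,1,0)$. All steps preserve rationality. The lemma is proved.

**Lemma 2.** *There is a fixed $m\times3$ matrix $A$ such that the value of any word of length $N$ over this core is the solution set of a quantified equation $Ax=\sum s_k$ of length at most $N+m$, with each $s_k$ ranging over a member of $\mathcal S$. For rational data the equation is computable in polynomial time.*

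**Proof.** Choose $A:\mathbb R^3\to U$ with $\pi A=I$. Write the word as a formula by (4), and lift its sets to members of $\mathcal S$ in $U$. The vectors $(A\pi-I)\sum s_k$ form a bounded subset of $\ker\pi$. Add, innermost, $\dim\ker\pi$ existentially quantified segments in $\ker\pi$ whose sum contains this subset. These variables can satisfy the equation if and only if $x=\sum\pi s_k$. The lemma is proved.

## 4. Computing with functions of one variable by means of alternating sums

Fix a core; all implied constants depend only on it. We say that a word with value $W$ *realizes* the set $W+H$ *modulo* the cone $H$. When no cone is named, $H=O$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$.

**Lemma 3.** *Let $H\in\{O,O'\}$. If a word realizes $Y$ modulo $H$, then the result of any move applied to $Y$ is realized modulo $H$ after at most four further moves. For $H=O'$, the segment $\langle p\rangle$ may be used as if it belonged to the core.*

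**Proof.** Sums are immediate. For a difference with a set $S$, use coordinates in the basis generating $H$, and let $W,S\subseteq[-R,R]^3$. We claim that
$$
\big((W+[0,4R]^3)\ominus S\big)+H=(W+H)\ominus S.
$$
The inclusion $\subseteq$ is clear. Let $v+S\subseteq W+H$, and put $v'=\min(v,2R)$ coordinatewise. For each $s\in S$ there is $w\in W$ with $w\le v+s$. Then $0\le v'+s-w\le4R$. Since $v\in v'+H$, the claim follows.

If $Y=Y+O'$, then $Y+S$ and $Y\ominus S$ depend only on $S+O'$. So the last assertion follows from (5). The lemma is proved.

**Lemma 4.** *Let a word realize $Y\ne\emptyset$. For every sufficiently large $\Lambda$, a bounded number of further moves realizes $(Y\cap\{y\le\Lambda\})+O'$ modulo $O'$.*

**Proof.** Translate so that the value satisfies $W=-W\subseteq[-R,R]^3$. Let $\mu=\min_Yy$, $\Lambda\ge3R$ and $h=\Lambda+\mu\ge2R$. Then
$$
W':=(W+[0,h+2R]^3)\ominus\langle2Re_0\rangle=Y\cap(he_0-Y).
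$$
The inclusion $\subseteq$ follows from $W=-W$. Conversely, let $w\le v\le he_0+w'$ with $w,w'\in W$. Both $v-w$ and $v+2Re_0-w'$ lie in $[0,h+2R]^3$, so $v\in W'$ by convexity.

In particular, $W'\subseteq Y\cap\{y\le\Lambda\}$. Take a point of the latter set and replace $t,z$ by $\min(t,R),\min(z,R)$. The new point is still in $Y$. It is coordinatewise at most $he_0-w$, where $w\in W$ has second coordinate $\mu$. So it lies in $W'$, and the original point lies in $W'+O'$. The lemma is proved.

**Definition 4.** Let $\varphi,\psi$ be continuous nonincreasing functions on $[t_0,\infty)$ that vanish for large $t$. The *state* $(t_0;\varphi,\psi)$ is the set
$$
\{t\ge t_0,\ y\ge\varphi(t),\ z\ge\psi(t)\}.
$$

The functions of a realized state are convex and piecewise linear. The next lemma, which composes them, is the main step.

**Lemma 5.** *Let a word realize $(t_0;\varphi,\psi)$, and let $u\le v$. A bounded number of further moves realizes $(t_1;\varphi,\psi^*)$, where*
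$$
\psi^*(t)=\max\{\psi(t),\ \varphi(t)+\psi(t-u-\varphi(t))+v\}-v^+ \tag{6}
$$
*and $t_1$ is the least $t\ge t_0$ with $t-u-\varphi(t)\ge t_0$. For $u=v$, the same holds after any permutation of the three coordinates.*

**Proof.** Denote the state by $Y$, and put
$$
Y_{u,v}=\{t-y-u\ge t_0,\quad z-y-v\ge\psi(t-y-u)\}.
$$
For $\Lambda\ge\varphi(t_0)$ we have
$$
(Y\cap\{y\le\Lambda\})+O'=Y\cap Y_{-\Lambda,-\Lambda}. \tag{7}
$$
Indeed, the right side contains $Y\cap\{y\le\Lambda\}$ and is stable under adding $O'$. Conversely, if one of its points has $y>\Lambda$, subtracting $(y-\Lambda)e_0$ gives a point of $Y$ with $y=\Lambda$. By Lemma 4 we can realize (7) modulo $O'$ for large $\Lambda$.

A difference with $\lambda\langle e_2\rangle$ or $\lambda\langle p\rangle$ distributes over intersections. It leaves $Y$ unchanged, since $e_2,p\in O$. It increases the indices of $Y_{u,v}$ by $\lambda(1,1)$ or $\lambda(1-\alpha,1-\beta)$, respectively. Using Lemma 3, subtract $\lambda_1\langle p\rangle$ and $\lambda_2\langle e_2\rangle$, where
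$$
\lambda_1=\frac{v-u}{\alpha-\beta},\qquad \lambda_2=\Lambda+u-\lambda_1(1-\alpha).
$$
Both numbers are nonnegative for large $\Lambda$. We have now realized $Y\cap Y_{u,v}$ modulo $O'$. Since $O'\subset O$, the same word realizes $(Y\cap Y_{u,v})+O$.

A point of $Y\cap Y_{u,v}$ stays in this set when $y$ is lowered to $\varphi(t)$. The point $(t,\varphi(t),z)$ belongs to it exactly when $t\ge t_1$ and $z\ge\psi^*(t)+v^+$. The function $t-\varphi(t)$ increases, so $\psi^*$ is nonincreasing. Hence the realized set is $(t_1;\varphi,\psi^*)+v^+e_3$, and a translation finishes the construction.

For $u=v$ only the segments $\langle e_i\rangle$ were used. Their family is invariant under permutations of the coordinates. The lemma is proved.

Two special cases will be used repeatedly. Both are valid for any permutation of the coordinates.

- *Erasing.* Take $u=v\ge0$ so large that $\varphi$ and $\psi$ vanish on $[t_0+u,\infty)$, and then translate by $-ue_1$. This gives $(t_0;0,\psi)$.
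- *Copying.* Erase, and then apply Lemma 5 with $u=v=0$ and with $y,z$ interchanged. This gives $(t_1;\psi,\psi)$, where $t_1$ is least with $t_1-\psi(t_1)\ge t_0$.

For small $\varphi$, the composition in (6) is close to a sum. We therefore need an initial function of exponentially small slope.

**Lemma 6.** *Put $\sigma=\alpha/(1-\beta)$. For every $L>0$ and integer $M\ge1$, a word of length $O(M)$ realizes $(-L;0,\varepsilon t^-)$, where $1/\varepsilon=(1+\sigma)^M-1$.*

**Proof.** By Lemma 3 we can realize, modulo $O'$, the sets
$$
Y_1=O'+\langle-e_2\rangle=\{y\ge-1,\ t,z\ge0,\ t,z\ge y\},
$$
$$
Y_2=(Y_1\ominus\langle p\rangle)+\langle p\rangle,\qquad Y_3=Y_2\ominus\langle-e_2\rangle.
$$
A point lies in $Y_2$ exactly when, for some $\theta\in[0,1]$,
$$
y\ge\theta-1,\quad t\ge\theta\alpha,\quad z\ge\theta\beta,\quad t-y\ge(1-\theta)(1-\alpha),\quad z-y\ge(1-\theta)(1-\beta).
$$
It follows that $Y_3\subseteq\{y\ge0\}$, and that $(t,y,z)\in Y_3$ implies $(t,0,z)\in Y_2$. Also, $(t,0,z)\in Y_2$ implies $(t,-1,z)\in Y_2$, by taking $\theta=0$. Hence $Y_3+O$ consists of the points with $y\ge0$ such that, for some $\theta\in[0,1]$,
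$$
t\ge\max\{\theta\alpha,(1-\theta)(1-\alpha)\},\qquad z\ge\max\{\theta\beta,(1-\theta)(1-\beta)\}.
$$
The first bound is least at $\theta=1-\alpha$, and the second at $\theta=1-\beta$. So only $\theta\in[1-\alpha,1-\beta]$ matter. On this nondegenerate interval the bounds equal $\theta\alpha$ and $(1-\theta)(1-\beta)$. After a translation we have therefore realized
$$
\{z\ge z_0,\ y\ge0,\ t\ge\sigma z^-\},\qquad z_0<0.
$$

Regard this as a state with argument $z$, and copy. Lemma 5 with $u=v=0$ transforms the pair $(\sigma z^-,\tau z^-)$ into $(\sigma z^-,\tau'z^-)$, where $1+\tau'=(1+\sigma)(1+\tau)$. Apply it $M-1$ times, and erase. The result is
$$
\{z\ge z_1,\ y\ge0,\ t\ge z^-/\varepsilon\},\qquad z_1=z_0(1+\sigma)^{-M}.
$$
With $t$ as the argument, this is a translate of $(z_1/\varepsilon;0,\varepsilon t^-)$. Scaling the whole word moves the left endpoint to $-L$. The lemma is proved.

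**Definition 5.** A *program* starts with the pair $(\Phi,\Psi)=(0,t^-)$ of functions on $\mathbb R$. It applies instructions of two kinds, with integer parameters:
$$
\mathrm{Sum}(u):\quad(\Phi,\Psi)\mapsto\big(\Psi(t+u),\ \Psi(t)+\Psi(t+u)\big),
$$
$$
\mathrm{Max}(a,c),\ a\ge1:\quad(\Phi,\Psi)\mapsto\big(\Phi,\ \max\{\Psi(t),\Phi(t)+\Psi(t+a)+c\}-c^+\big).
$$
Its *output* is the final $\Psi$.

After $k$ instructions, both functions are nonincreasing and $2^k$-Lipschitz, and they vanish for large $t$.

**Lemma 7.** *Let a program with output $\Psi$ have at most $\ell$ instructions, with parameters of modulus at most $\Theta=2^\ell$, where $\ell\ge1$. There are a number $\varepsilon\in(0,1/\Theta]$, a word of length $O(\ell)$ with full-dimensional value $W$, and a function $\psi:[-\Theta,\Theta]\to[0,1]$ such that $|\psi/\varepsilon-\Psi|\le1/10$ and*
$$
(t,1,z)\in W\iff z\ge\psi(t)\qquad(|t|\le\Theta,\ |z|\le2). \tag{8}
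$$
*For a rational core, $\varepsilon$ and the word are computable in time polynomial in $\ell$.*

**Proof.** Put $L_k=(3(\ell-k)+1)\Theta$ and $B=5\ell\Theta^2+1$. All functions of the program are $\Theta$-Lipschitz and vanish for $t\ge\ell\Theta$. So they are at most $B-1$ on $[-L_0,\infty)$. Apply Lemma 6 with $L=L_0$ and with $M=O(\ell)$ chosen so that $10\varepsilon B\Theta^2\le1$.

To simulate $\mathrm{Sum}(u)$, copy, apply Lemma 5 with this $u$ and with $v\ge\max(u,\psi(t_0))$, and translate by $-ue_1$. The new pair is
$$
\big(\psi(t+u),\quad \psi(t+u)+\psi(t-\psi(t+u))\big).
$$
To simulate $\mathrm{Max}(a,c)$, apply Lemma 5 with $u=-a$ and $v=\varepsilon c$. This is allowed because $-a\le-1\le\varepsilon c$. The new second function is
$$
\max\{\psi(t),\ \varphi(t)+\psi(t+a-\varphi(t))+\varepsilon c\}-\varepsilon c^+.
$$

We claim that after $k$ instructions $t_0\le-L_k$, and that on $[-L_k,\infty)$
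$$
|\varphi/\varepsilon-\Phi|,\ |\psi/\varepsilon-\Psi|\le\eta_k:=(2^k-1)\varepsilon B\Theta\le1/10.
$$
This holds for $k=0$. If it holds for $k$, then $\varphi,\psi\le\varepsilon B\le1$ on this ray. Copying therefore leaves the left endpoint at most $-L_k+1$. For $t\ge-L_{k+1}$, every argument in the two formulas above is at least $-L_k+1$, so $t$ lies in the new domain. By the Lipschitz bound, the new error is at most $2\eta_k+\Theta\varepsilon B=\eta_{k+1}$. This proves the claim.

Finally, add a cube $[0,R']^3$ so large that the value agrees with the realized state at all points occurring in (8). Since $\varphi\le1$ there, (8) follows.

It remains to check effectivity. The constructions never require knowledge of the functions themselves. They use only the parameters, the centre of the current value, a bound $R$ on its coordinates, and the minimum $\mu$ from Lemma 4. Before centring, this minimum is zero, because the functions of a state vanish for large arguments. Every auxiliary number required to be large can be taken to be an integer bounded by a constant multiple of $1+R$ plus the moduli of the current parameters. Apart from the single rescaling in Lemma 6, new numbers are fixed rational linear combinations of these data and of the explicit numbers in that lemma. So all bit lengths are polynomial in $\ell$. The lemma is proved.

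## 5. Lower bounds for wild patterns and for equations in ordered vector spaces

We use the following result of S. Travers (2006) [13], in the form given by J. Fearnley and M. Jurdziński (2013) [14, Lemma 2]. It is PSPACE-complete to decide formulas
$$
(Q_\kappa\xi_\kappa\in\{0,1\})\ldots(Q_1\xi_1\in\{0,1\})\quad\sum_k a_k\xi_k=T, \tag{9}
$$
where the $a_k$ are positive integers and $T$ is an integer with $0\le T\le r:=\sum a_k$. In [14] each player chooses one of two natural numbers; subtracting the smaller one gives the form (9).

Piecewise linear functions with exponentially many pieces were used to encode quantified formulas by J. Fearnley, R. Ibsen-Jensen and R. Savani (2020) [15], for timed games. Here the functions must remain convex, which we achieve with a quadratic term.

**Lemma 8.** *From (9) one can compute in polynomial time a program and integers $t^*,Z$ such that the output satisfies $\Psi(t^*)=Z$ if (9) is true, and $\Psi(t^*)\le Z-1$ otherwise.*

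**Proof.** Put $V_0(t)=t^2$. Let $V_k(t)$ be the sum of $V_{k-1}(t)$ and $V_{k-1}(t+a_k)$ if $Q_k=\forall$, and their minimum if $Q_k=\exists$. Then $V_\kappa(-T)$ is a nonnegative integer, and it vanishes exactly when (9) is true.

Let $s_0=1$, and let $s_k=2s_{k-1}$ for $Q_k=\forall$ and $s_k=s_{k-1}$ for $Q_k=\exists$. Put $X_k(t)=s_kt^2-V_k(t)$. Then $X_0=0$ and, with $a=a_k$ and $s=s_{k-1}$,
$$
X_k(t)=\begin{cases}
X_{k-1}(t)+X_{k-1}(t+a)-s(2at+a^2),&Q_k=\forall,\\
\max\{X_{k-1}(t),\ X_{k-1}(t+a)-s(2at+a^2)\},&Q_k=\exists.
\end{cases} \tag{10}
$$
The program will keep $X_k$ on one interval, and the linear terms needed in (10) on other intervals.

Let $q$ be the least power of two with $q\ge2r$. The instructions $\mathrm{Sum}(2r),\mathrm{Sum}(4r),\ldots,\mathrm{Sum}(qr)$, with the parameter doubling each time, produce
$$
\Psi(t)=\sum_{i=0}^{q-1}(t+2ri)^-.
$$
Put $\omega_j=-(2j-1)r$, $\omega=-4qr$ and $J_k=[-r,\ a_{k+1}+\dots+a_\kappa]$. Both $J_k$ and $J_k+a_k$ lie in $J_{k-1}$. After stage $k$ we maintain three conditions:

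1. $\Psi=0$ on $[0,\infty)$.
2. $\Psi(\omega_j+t)=c_j-s_kjt$ for $t\in J_k$ and $j\in\{2a_1,\ldots,2a_\kappa\}$, with known integers $c_j$.
3. $\Psi(\omega+t)=X_k(t)+\lambda(t)$ for $t\in J_k$, with a known integer affine function $\lambda$.

They hold for $k=0$.

If $Q_k=\forall$, apply $\mathrm{Sum}(a)$. Condition 1 persists and the slopes in condition 2 double. By (10), condition 3 holds with the affine function $\lambda(t)+\lambda(t+a)+s(2at+a^2)$.

If $Q_k=\exists$, first apply $\mathrm{Sum}(\omega_{2a}-\omega)$. The shift is at least $2qr$. Hence the new $\Phi$ vanishes on $[-2qr,\infty)$, and $\Psi$ is unchanged on the intervals in conditions 1 and 2. For $t\in J_{k-1}$ we now have
$$
\Phi(\omega+t)=c_{2a}-2sat,\qquad \Psi(\omega+t)=X_{k-1}(t)+\lambda_1(t),
$$
where $\lambda_1(t)=\lambda(t)+c_{2a}-2sat$. Next apply $\mathrm{Max}(a,c)$ with
$$
c=-c_{2a}-sa^2-\lambda_1(a)+\lambda_1(0).
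$$
By (10), condition 3 holds with the affine function $\lambda_1-c^+$. On each interval in condition 2, the instruction takes the maximum of two known affine functions of equal slope, so that condition persists. Condition 1 persists too.

The Lipschitz bound, condition 1 and the definition of $X_k$ bound all these integers by $2^{O(\kappa)}r^{O(1)}$. Take $t^*=\omega-T$ and $Z=s_\kappa T^2+\lambda(-T)$. Then $\Psi(t^*)=Z-V_\kappa(-T)$. The lemma is proved.

**Theorem 3.** *Let $\mathcal G$ be a wild pattern. Consider systems (3) with three unknowns and uncertainty only in the right-hand side.*

*(a) There is $\gamma>0$ such that, for every sufficiently large $N$, some system of length $N$ has as its solution set a polytope with at least $2^{\gamma N}$ facets. Every description (2) of this polytope has at least $2^{\gamma N}$ rows.*

*(b) If $\mathcal G$ is rational, the membership problem for these systems is PSPACE-hard under polynomial-time many-one reductions.*

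**Proof.** By Lemmas 1 and 2, it suffices to prove both assertions for values of words over a core.

(a) The program $\mathrm{Sum}(1),\mathrm{Sum}(2),\mathrm{Sum}(4),\ldots,\mathrm{Sum}(2^{\ell-1})$ has output $\Psi=\sum_{0\le i<2^\ell}(t+i)^-$. Its second difference with step one equals $1$ at each of the points $-i$. By Lemma 7, the corresponding second difference of $\psi/\varepsilon$ is at least $6/10$. So $\psi$ has a break in each interval $(-i-1,-i+1)$, and hence at least $2^{\ell-1}$ breaks.

By (8), the section $W\cap\{y=1\}$ has at least $2^{\ell-1}$ edges. Thus $W$ has at least that many facets, while its word has length $O(\ell)$. Degenerate intervals pad the length to any larger value.

In each orthant, a system (2) with $M$ rows consists of $2M$ linear inequalities. The boundary of its solution set in $\mathbb R^3$ therefore lies in at most $16M+3$ planes. This gives the bound on the number of rows.

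(b) Apply Lemma 7 to the program of Lemma 8, with $\ell$ polynomially bounded and $2^\ell\ge|t^*|+|Z|+1$. The point $(t^*,1,\varepsilon(Z-\frac12))$ belongs to $W$ exactly when (9) is false. Since PSPACE is closed under complement, (b) follows. The theorem is proved.

**Theorem 4.** *Let $\mathbb R^m$ be ordered by a proper cone $K$, and consider equations (1) with order intervals.*

*(a) If $K$ is a lattice cone, every solution set has a description (2) with $Nm$ rows. For rational $K$, membership is decidable in polynomial time.*

*(b) If $K$ is not a lattice cone, the conclusion of Theorem 3(a) holds for these equations. If $K$ is also rational polyhedral, membership is PSPACE-hard. Both statements hold with three unknowns and point matrices $\mathbf A_k$.*

**Proof.** Part (a) is Theorem 1 in the basis generating $K$. For (b), the proof of Theorem 3 applies unchanged, since Lemmas 1 and 2 cover order intervals. The theorem is proved.

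**Proposition 1.** *For $m=3$, the hard membership problems in Theorems 3 and 4 are PSPACE-complete, even with any number of unknowns and with uncertain matrices.*

**Proof.** For a given $x$, the problem has the form (4) with polynomially many steps. Each $S_k$ is a segment or an order interval, and so has a bounded number of vertices. Represent $W_k$ by the list of its vertices in integer homogeneous coordinates.

A sum multiplies the number of vertices by at most a constant. A difference only shifts the defining inequalities, so by Euler's formula the same is true for it. Each new vertex is obtained by a bounded number of additions and multiplications from a bounded number of old vertices and vertices of $S_k$. Hence all lists have at most exponential bit length.

One step can be performed by searching through tuples of bounded size and testing signs of determinants. This includes the removal of repeated and non-extreme points, and takes space logarithmic in the length of the list. We compose these steps and the final membership test, recomputing intermediate bits when they are needed. This uses polynomial space. The proposition is proved.

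**Corollary 1.**

*(a) Consider the balance equations of a fixed simple graph, with pattern $\{e_i-e_j: ij\text{ an edge}\}$. Membership is polynomial if each edge lies on at most one cycle, and PSPACE-hard otherwise.*

*(b) Membership is PSPACE-hard for (1) in the space of symmetric $2\times2$ matrices with the positive semidefinite order.*

*(c) Membership is PSPACE-hard for (1) with the coordinatewise order and $m=n=3$, if the matrices $A_k$ are required to be symmetric.*

**Proof.** In (a), the indecomposable parts of the pattern are the blocks of the graph, and the circuits are its cycles [16]. So the pattern is tame exactly when every block is an edge or a cycle. In (b), five pairwise non-parallel rational matrices $vv^{\top}$ lie on extreme rays. Any three of them are independent, so they form a wild pattern. In (c), taking $x=(1,1,1)$ yields right-hand-side systems with the wild pattern $\{e_i\}\cup\{e_i+e_j: i<j\}$. Now apply Theorems 2 and 3. The corollary is proved.

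## Conclusion

Unless P = PSPACE, a fixed rational pattern admits a polynomial solution test exactly when it is tame. Under the same assumption, a proper rational polyhedral cone admits one exactly when it is a lattice cone. For an arbitrary proper cone in finite dimension, and with no complexity assumption, descriptions (2) with polynomially many rows in the length of the prefix always exist if and only if sums of order intervals are order intervals. In this setting, the hypothesis of [5] is therefore necessary.

The hardness proofs use numbers written in binary and an unbounded number of quantifier alternations. They do not address unary data or approximation to a fixed accuracy. For $m\ge4$ we have proved PSPACE-hardness, but no matching upper bound.
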